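# Learning the timing constants of real-time automata

Claude

*Autonomous unpublished manuscript*

**Abstract** Suppose that the states and transitions of a real-time automaton (RTA) are known, and that only the integers in its guards must be learned from random labelled timed words of length at most $\ell$. The number of examples needed is governed by a Vapnik–Chervonenkis dimension $V(\ell)$. We prove that, for every RTA, $V(\ell)$ is bounded, $\Theta(\log\log\ell)$ or $\Theta(\log\ell)$. The case is the same in continuous and discrete time, and it is decidable whether the last case holds. All three cases occur for deterministic RTAs with one constant. The middle one is realized by a three-state automaton that checks the Tower of Hanoi. The proof rests on a gap theorem for puzzles played with a row of identical $n$-state agents: the shortest solution for $N$ agents has length either polynomially bounded or at least $2^{\Omega(N^{1/(n-1)})}$.

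**Keywords** automaton learning, real-time automata, VC dimension, Tower of Hanoi

## 1 Introduction

In Valiant's model of probably approximately correct (PAC) learning [1], a learner receives labelled examples from an unknown distribution and must predict the labels of new ones. The number of examples required is determined, up to a constant factor, by the Vapnik–Chervonenkis (VC) dimension of the class of possible targets [2–4].

A real-time automaton (RTA) [5] compares the delay before each action with integer constants. An et al. [6] extended Angluin's query learning [7] to RTAs, in both continuous and discrete time. Their learner has two tasks: an observation table discovers the states, and a partition function places the endpoints of the guards. Sometimes only the second task is needed, as when the logic of a protocol is published but the timeouts of an installation are not. How much observed behaviour does this task require?

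Counting shows that the answer does not depend on the magnitudes of the constants. It can depend on the length $\ell$ of the observed words, because one word tests the same constant many times. We therefore fix an RTA, let its constants vary, and ask how the VC dimension $V(\ell)$ can grow. Counting gives $V(\ell)=O(\log\ell)$, and it is easy to find automata with bounded or logarithmic growth. We show that there is exactly one other possibility, namely $\Theta(\log\log\ell)$. This holds for any number of constants, and for deterministic and nondeterministic automata alike.

The proof has three steps. First, in Section 3, we attach finitely many puzzles to an RTA, so that $V(\ell)$ is essentially the logarithm of the number of agents that can be handled in $\ell$ moves. Second, in Subsections 4.1 and 4.2, we define a pattern in a solution, called a strand, which yields solutions of polynomial length for every number of agents. Third, in Subsection 4.3, we find a strand in every solution whose number of agents exceeds a fixed polynomial in $\log\ell$.

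**Related work.** The algorithm of [6] has been followed by algorithms for nondeterministic RTAs [8], alternating RTAs [9] and networks of RTAs [10]. Passive identification is studied in [11, 12]. Treating timing constants as parameters goes back to [13], and fitting such parameters to traces is studied in [14]. VC dimensions are known for finite automata of a given size [15], and Koiran and Sontag [16] bounded those of recurrent networks in terms of the input length. To our knowledge, the possible growth rates for an individual timed model have not been classified before.

Three earlier ideas enter the proof. Section 3 is a quantitative form of the model-theoretic link between VC dimension and alternation along indiscernible sequences [17]. Our puzzles are an ordered relative of the sequential flows of Colcombet et al. [18], and our sweeps correspond to the iteration operation of Gimbert et al. [19]. For sequential flows, products and iterations account for all unbounded behaviour [19]. The Tower of Hanoi shows that this fails for ordered agents. Finally, the doubling argument in Lemma 6 is inspired by Szegedy's lower bound for the Tower of Hanoi with several pegs [20]. Theorem 2 gives a bound of that form for every ordered puzzle that has no polynomial solutions.

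**Structure.** Section 2 fixes the definitions. Section 3 gives the reduction to puzzles, and Section 4 proves the gap theorem. Section 5 derives the classification and illustrates its three cases. Section 6 concludes.

## 2 Preliminaries

Logarithms are to base 2. We use Ramsey's theorem for pairs and two other classical facts. Every sequence of $m$ reals has a monotone subsequence of length at least $\sqrt m$ (Erdős–Szekeres). Among $m$ closed intervals, at least $\sqrt m$ are pairwise disjoint or pairwise intersecting (Dilworth).

### 2.1 Learning from random examples

**Definition 1** (VC dimension). A class $\mathcal C$ of sets *shatters* a finite set $X$ if every subset of $X$ equals $X\cap L$ for some $L\in\mathcal C$. The VC dimension of $\mathcal C$ is the supremum of the sizes of the sets it shatters.

Let $\mathcal C$ be a countable class of at least three measurable sets, with VC dimension $d$. For $\varepsilon,\delta$ below an absolute constant, the optimal number of examples for learning $\mathcal C$ with error $\varepsilon$ and confidence $1-\delta$, under every distribution, is $\Theta((d+\log(1/\delta))/\varepsilon)$ [2–4].

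### 2.2 Real-time automata

As in [6], a *timed word* over a finite alphabet $\Sigma$ is a sequence $\omega=(\sigma_1,\tau_1)\cdots(\sigma_k,\tau_k)$ of actions $\sigma_i\in\Sigma$ and delays $\tau_i$. Its length is $k$. Delays range over $\mathbb R_{\ge0}$ in continuous time and over $\mathbb N$ in discrete time.

**Definition 2** (RTA). An RTA $\mathcal A=(Q,\Sigma,\Delta,q_0,F,\lambda)$ has a finite state set $Q$, transitions $\Delta\subseteq Q\times\Sigma\times Q$, an initial state $q_0$ and accepting states $F$. The map $\lambda$ gives each transition a *guard*, which is a finite union of intervals with endpoints in $\mathbb N\cup\{\infty\}$. The RTA accepts $\omega$ if some path from $q_0$ to $F$ is labelled $\sigma_1\cdots\sigma_k$ and has $\tau_i$ in its $i$th guard for every $i$.

Let $0=c_0<c_1<\dots<c_r$ be integers that include all finite endpoints of the guards.

**Definition 3** (Valuation). A *valuation* is an integer vector $\theta$ with $0=\theta_0<\theta_1<\dots<\theta_r$. The RTA $\mathcal A[\theta]$ is obtained by replacing each endpoint $c_i$ with $\theta_i$. We write $V^c(\ell)$ and $V^d(\ell)$ for the VC dimension of the class of languages of all $\mathcal A[\theta]$, restricted to words of length at most $\ell$, in continuous and discrete time respectively.

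Any $d$ such words contain at most $d\ell$ delays, and each $\theta_i$ has at most $2d\ell+1$ positions relative to these. If the words are shattered, then $2^d\le(2d\ell+1)^r$. Thus

$$V^d(\ell)\le V^c(\ell)=O(\log\ell).\tag{1}$$

Constants in asymptotic bounds on $V^c$ and $V^d$ may depend on $\mathcal A$.

The *view* of a delay $\tau$ under $\theta$ is the vector of signs of $\tau-\theta_0,\dots,\tau-\theta_r$. It determines which guards of $\mathcal A[\theta]$ contain $\tau$. The subset construction therefore gives a complete deterministic finite automaton $\mathcal D$, independent of $\theta$, with the following property: $\mathcal A[\theta]$ accepts $\omega$ if and only if $\mathcal D$ accepts the word obtained by replacing each delay with its view. By adding unreachable states, we may assume that $\mathcal D$ has both accepting and rejecting states.

## 3 From timing constants to puzzles

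### 3.1 Ordered puzzles

**Definition 4** (Puzzle). A *puzzle* $P$ consists of a set $S$ of $n\ge2$ states, a start state $p$, a goal state $q$, and a set of *rules*. Each rule is a triple $(\alpha,\beta,\gamma)$ of maps $S\to S$.

A configuration of agents $1,\dots,N$ is a word in $S^N$. A *move* selects a rule and a position $x\in\{\frac12,1,\frac32,\dots,N+\frac12\}$. Agent $j$ applies $\alpha$ if $j<x$, $\beta$ if $j=x$, and $\gamma$ if $j>x$. If $j=x$, the agent is *hit*. We write $f_P(N)$ for the least number of moves from $p^N$ to $q^N$, or $\infty$ if there is no solution.

Agents can be deleted from a solution, so $f_P$ is nondecreasing. A shortest solution repeats no configuration, so $f_P(N)<n^N$ whenever $f_P(N)$ is finite.

**Example 1.** In the Tower of Hanoi with $k\ge3$ pegs, the agents are the disks in increasing size, and the states are the pegs and a sink. There is a rule for each pair of distinct pegs $(u,v)$. Its map $\alpha$ sends $u$ and $v$ to the sink and fixes the other states. Its map $\beta$ sends $u$ to $v$ and everything else to the sink, and $\gamma$ is the identity. With two distinct pegs as start and goal, $f_P(N)=2^{\Theta(N^{1/(k-2)})}$ [20, 21].

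### 3.2 The puzzles of an RTA

An agent will represent a *pair* $(\theta,\theta')$ of valuations, regarded as a vector with $2r+2$ coordinates. The view of a delay under a pair consists of its views under $\theta$ and $\theta'$.

**Definition 5** (Layout). A *layout* consists of:

- the order type of some pair, that is, the outcomes of all comparisons between its coordinates;
- a partition of the coordinates into successive *groups*, each strictly below the next in this order type, with $\theta_i$ and $\theta'_i$ in the same group for every $i$;
- a label *fixed*, *rising* or *falling* for each group, where the first group is fixed and the coordinates within any fixed group are equal.

A sequence of pairs $\pi^1,\dots,\pi^N$ *follows* the layout if:

- (a) each $\pi^j$ has the given order type;
- (b) all values taken by a group, over all $j$, are below all values taken by the next group;
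- (c) each fixed group is constant in $j$, and all values of a rising (falling) group in $\pi^j$ are below (above) all its values in $\pi^{j+1}$.

There are finitely many layouts. Each is followed by sequences of every length, obtained by assigning $0,1,2,\dots$ to the values in the required order.

The *span* of a group in a pair is the smallest closed interval containing its values. Fix a layout and a pair of its order type. Each real delay $\tau$, with view $\xi$, defines a triple $(\xi^-,\xi,\xi^+)$ as follows. If $\tau$ is in the span of a rising group, then $\xi^-$ is the view of a delay just above that span, and $\xi^+$ is the view of a delay just below it. For a falling group the two are interchanged. In all other cases $\xi^-=\xi^+=\xi$. The resulting set of triples depends only on the layout.

**Lemma 1.** Let $\pi^1,\dots,\pi^N$ follow a layout. The sequences of views of a single real delay under $\pi^1,\dots,\pi^N$ are exactly the words $(\xi^-)^i\xi^e(\xi^+)^k$ of length $N$, where $(\xi^-,\xi,\xi^+)$ is a triple of the layout and $e\in\{0,1\}$.

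*Proof.* By (b) and (c), the $N$ spans of a rising or falling group are disjoint, occur in monotone order, and have no value of another group between them. Delays inside these spans give exactly the words with $e=1$ for the triples of that group. Delays between consecutive spans, or just outside the first or last span, give those with $e=0$. Delays that equal a fixed value, lie between two groups, or lie above all groups have the same view under every pair. They give exactly the words of the remaining triples. ∎

For each layout, each accepting state $q$ of $\mathcal D$ and each rejecting state $q'$, we define a *puzzle of $\mathcal A$*. Its states are those of $\mathcal D\times\mathcal D$. Its start is the initial state of this product, and its goal is $(q,q')$. Each action $\sigma$ and each triple $(\xi^-,\xi,\xi^+)$ give a rule, formed by the transition maps of $(\sigma,\xi^-)$, $(\sigma,\xi)$ and $(\sigma,\xi^+)$.

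Take any $N$ pairs $(\theta^j,\theta'^j)$ that follow the layout. By Lemma 1, $f_P(N)\le\ell$ holds exactly when some timed word of length at most $\ell$ leads $\mathcal D$ to $q$ under every $\theta^j$ and to $q'$ under every $\theta'^j$.

Let $\kappa(\ell)$ be the supremum of the numbers $N$ such that $f_P(N)\le\ell$ for some puzzle $P$ of $\mathcal A$, or $0$ if there are none.

**Theorem 1.** The number $\kappa(\ell)$ is finite, and

$$\kappa(\ell)<2^{V^d(\ell)+1},\qquad V^c(\ell)=O\big(\log(\kappa(\ell)+2)\big).$$

*Proof.* Suppose that $f_P(N)\le\ell$, and take pairs $(\theta^j,\theta'^j)$ and a word $\omega$ as above. For $U\subseteq\{1,\dots,N\}$, let $\eta^j=\theta^j$ if $j\in U$, and $\eta^j=\theta'^j$ otherwise.

The comparison between $\eta^j_i$ and $\eta^k_h$ does not depend on $U$. For $j=k$ it is determined by $i$ and $h$. For $j\ne k$ it is determined by (b) and (c), since primed and unprimed coordinates share their groups. Hence $\varphi(\eta^j_i)=2\theta^j_i$ is a well-defined, strictly increasing map.

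Replace each delay $\tau$ of $\omega$ by $\varphi(\tau)$ if this is defined. Otherwise replace it by $\varphi(y)+1$, where $y$ is the largest point of the domain below $\tau$. The new delay is an integer, and its view under $2\theta^j$ equals the view of $\tau$ under $\eta^j$. So $\mathcal A[2\theta^j]$ accepts the new word $\omega_U$ exactly when $j\in U$.

For $1\le k\le\lfloor\log N\rfloor$, let $U_k$ consist of those $j$ for which the $k$th lowest binary digit of $j-1$ is 1. The words $\omega_{U_k}$ are shattered. This proves the first inequality, and (1) gives finiteness.

For the second bound, take $d=V^c(\ell)\ge1$ shattered words and $2^d$ valuations that label them differently. Applying Erdős–Szekeres $r$ times gives a sequence of at least $2^{d/2^r}$ of these valuations that is monotone in every coordinate. Consecutive valuations disagree on some word. Hence one word changes from accepted to rejected at least

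$$M=\big\lfloor(2^{d/2^r}-1)/(2d)\big\rfloor$$

times. We obtain a coordinatewise monotone sequence $\theta^1,\theta'^1,\dots,\theta^M,\theta'^M$ in which this word is accepted under each $\theta^j$ and rejected under each $\theta'^j$.

We thin out the sequence of pairs in four steps.

1. Keep a constant fraction that share the order type and the two final states of $\mathcal D$. Write $0=y^j_0<\dots<y^j_s$, with $s\le2r$, for the distinct values in pair $j$.
2. Make each $y_h$ constant or strictly monotone in $j$. For each $h$, this keeps at least the square root of the number of pairs.
3. For each $h<s$, make the intervals $[y^j_h,y^j_{h+1}]$ pairwise disjoint or pairwise intersecting, at the same cost. Then discard the first and last pairs. In the intersecting case we now have $\max_j y^j_h<\min_j y^j_{h+1}$. In the disjoint case, $y_h$ and $y_{h+1}$ are strictly monotone in the same direction, and we put them in the same group. This gives (b).
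4. Keep every $(2r+1)$th pair. Before this step, $y^j_{h+1}<y^{j+1}_h$ holds within each rising group. Iterating this inequality shows that the retained spans are disjoint. Falling groups are symmetric, so (c) holds.

Suppose at least two pairs remain, and renumber them. Since $\theta'^1_i$ lies weakly between $\theta^1_i$ and $\theta^2_i$, condition (b) puts $\theta_i$ and $\theta'_i$ in the same group. The remaining pairs therefore follow a layout, and there are at most $\kappa(\ell)$ of them. If fewer than two remain, $M$ is bounded by a constant. In both cases $M\le(\kappa(\ell)+2)^{O(1)}$, which gives the bound on $d$. ∎

## 4 A gap theorem for puzzles

Fix a puzzle with $n$ states and a *play*, that is, a sequence of moves from some configuration. Move $t$ leads from time $t-1$ to time $t$. A *node* is a pair (time, state), and a *zone* is a set of agents. We write $Z<Z'$ if every agent of $Z$ precedes every agent of $Z'$.

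### 4.1 Tracks and strands

**Definition 6** (Track). A *track* in $Z$ from $(a,u)$ to $(b,v)$, where $a\le b$, consists of states $u=u_a,\dots,u_b=v$ and agents $j_{a+1},\dots,j_b\in Z$ such that move $t$ takes $j_t$ from $u_{t-1}$ to $u_t$. It is *free* if, for every $t$, agent $j_t$ is not hit in move $t$.

Thus a track may change agents whenever two agents share a state. One new agent can imitate a track, and any number can imitate a free track. Strands are more general routes for many agents.

**Definition 7** (Strand). For $K\ge1$, *strands of size $K$* in $Z$ from $(a,u)$ to $(b,v)$ are defined by induction on their *rank*. All constituent strands also have size $K$.

- A strand of rank $0$ is a free track.
- A strand of even rank $\rho>0$ is a concatenation of strands of rank $\rho-1$ in $Z$. These are its *links*, and their end nodes are its *junctions*.
- A strand of odd rank $\rho$ is either a strand of rank $\rho-1$ or a *sweep*.

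A sweep has times $a\le t_0<\dots<t_K\le b$, states $u_i,v_i$ for $0\le i\le K$, and subzones of $Z$ with $Z_1<Z_2<Z_3$ or $Z_3<Z_2<Z_1$. It consists of:

- a *source*: strands of rank $\rho-1$ in $Z_1$ connecting $(a,u),(t_0,u_0),\dots,(t_K,u_K)$ in succession;
- a *target*: strands of rank $\rho-1$ in $Z_3$ connecting $(t_0,v_0),\dots,(t_K,v_K),(b,v)$ in succession;
- $K$ *crossings*: tracks in $Z_2$ from $(t_{i-1},u_{i-1})$ to $(t_i,v_i)$, for $1\le i\le K$.

A strand also counts as a strand of any higher rank. Strands of the same even rank are closed under concatenation. The size can always be reduced, by keeping fewer consecutive crossings in each sweep and using the source before them and the target after them.

**Lemma 2.** Given a strand of rank $\rho$ and size $2K$ in $Z$ from $(a,u)$ to $(b,v)$, and a time $t\in[a,b]$, there are strands of rank $\rho$ and size $K$ in $Z$ from $(a,u)$ to some node $(t,x)$ and from $(t,x)$ to $(b,v)$.

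*Proof.* We use induction on the rank. A free track can be cut anywhere, and a concatenation is cut in a link containing $t$. For a sweep with $t\le t_K$, cut the source at $t$. Its initial part is the first strand, and its remainder forms a sweep with the last $K$ crossings and the target. If $t>t_K$, cut the target and keep the first $K$ crossings instead. ∎

### 4.2 Building short solutions

A *bundle* over $[a,b]$ is a list of tracks and strands, all from time $a$ to time $b$, lying in zones $Z^1<\dots<Z^k$. Its *weight* is the sum of $1$ for each member listed as a track and $4^\rho$ for each member listed as a strand of rank $\rho$.

An *$N$-load* assigns a number $N_i\in\{0,\dots,N\}$ to each strand and a number $N_i\in\{0,1\}$ to each track. Suppose that member $i$ leads from state $x_i$ to state $y_i$. To *transport* the load is to pass, in a new play, from $x_1^{N_1}\cdots x_k^{N_k}$ to $y_1^{N_1}\cdots y_k^{N_k}$.

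**Lemma 3.** Let $1\le h\le W$, $B=n^W$ and $K_h=B\cdot2^{(B+1)h}$. If a bundle has weight at most $h$ and its strands have size $K_h$, then every $N$-load with $N\ge1$ can be transported in at most $(4BN)^h$ moves.

*Proof.* Suppose that a transport is divided into stages, with the agents of each member sharing a state at every stage boundary. There are at most $B$ tuples of such states. After removing cycles, at most $B$ stages remain. We use this observation in an induction on $h$.

*Case 1: no member has positive rank.* In each original move, the members follow distinct agents in increasing order. At most one of these agents is hit, and its member has load at most 1. So one move with the same rule advances the whole load. At most $B$ such stages are needed. This case includes $h=1$.

*Case 2: some strand has odd rank $\rho$.* If it is not a sweep, lower its rank and apply induction. Otherwise keep its first $B$ crossings, with times $t_0,\dots,t_B$. Cut all other members at these times. By Lemma 2, the resulting strands have size $K_{h-1}$.

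Replace the sweep by its source on $[a,t_0]$ and by its target on $[t_B,b]$. On each $[t_{i-1},t_i]$, replace it by three members: source, crossing and target. Since $2\cdot4^{\rho-1}+1<4^\rho$, all these bundles have weight at most $h-1$.

At two times $t_i<t_{i'}$, the source, the target and the other members have the same tuple of states. Transport the load to $t_i$, keeping the agents of the sweep on the source. Next repeat the passage from $t_i$ to $t_{i'}$ once for each of these agents. In each repetition, the source agent nearest the target takes the crossing over $[t_i,t_{i+1}]$ and joins the target. The other crossings carry no agent. Finally, continue from $t_{i'}$ to $b$ along the target. This uses the induction hypothesis at most $B+2+BN\le4BN$ times.

*Case 3: all ranks are even, and some are positive.* Put $a_0=a$. While $a_i<b$, consider the links that cover move $a_i+1$, one from each strand of positive rank. Let $a_{i+1}$ be the latest of their end times.

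A link with $a_i$ in its interior ends by time $a_{i+1}$. Hence cutting at all the $a_i$ cuts each link at most once, and Lemma 2 leaves size at least $K_{h-1}$. On $[a_i,a_{i+1}]$, the strand that determined $a_{i+1}$ now consists of a single link, so its rank drops. Induction applies to each of these stages, and at most $B$ stages are needed. ∎

### 4.3 Finding a strand

Fix a size $K$. Suppose that the play has at most $\ell$ moves, where $\ell\ge2$, and put $L=\lceil\log\ell\rceil$. The constants $C_1,C_2$ below are computable from $n$ and $K$.

A zone *joins* $(a,u)$ to $(b,v)$ if all its agents are in state $u$ at time $a$ and in state $v$ at time $b$. Its *width* on $[a,b]$ is the largest number of states that it occupies at any one time in $[a,b]$. Consider the following statement.

> $E(w,m)$: every zone of at least $m$ agents that joins two nodes, and has width at most $w$ between them, contains a strand of rank $4(w-1)$ and size $K$ between these nodes.

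The statement $E(1,2)$ holds, because in each move one of two agents is not hit. Until the end of Lemma 7, assume $E(w-1,m)$, where $w,m\ge2$, and put $\rho=4(w-2)$. Fix a zone $X$ that joins $(a,u)$ to $(b,v)$ and has width at most $w$ on $[a,b]$. All zones considered lie in $X$, and all time intervals lie in $[a,b]$.

**Definition 8** (Mixing). A zone $Y$ is *full* at a given time if it occupies $w$ states. It *mixes* on $[s,t]$, where $s<t$, if it is full at $s$ and at $t$, and contains a track from each of its nodes at time $s$ to each of its nodes at time $t$. We write $\mu(Y,J)$ for the largest number of subintervals of $J$, with disjoint interiors, on which $Y$ mixes.

We need three properties.

- (M1) A full zone occupies every state that $X$ occupies at that time. Hence, if a zone mixes on an interval, so does every larger zone.
- (M2) If $\mu(Y,J)\ge k\ge1$, there are times $t_0<\dots<t_k$ in $J$ such that $Y$ mixes on each $[t_{i-1},t_i]$. Indeed, each mixing interval extends to the start of the next one by following agents of $Y$.
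- (M3) If $J$ is cut into $J_1$ and $J_2$, then $\mu(Y,J)-\mu(Y,J_1)-\mu(Y,J_2)\in\{0,1\}$.

**Lemma 4.** There is a constant $C_1$ with the following property. If $Y$ joins two nodes at times $s$ and $t$, $|Y|\ge C_1m$ and $\mu(Y,[s,t])=0$, then $Y$ contains a strand of rank $\rho+1$ between these nodes.

*Proof.* If $Y$ is never full on $[s,t]$, apply $E(w-1,m)$. Otherwise let $s'$ and $t'$ be the first and last times at which it is full. Then $s<s'\le t'<t$. There are nodes $(s',x)$ and $(t',y)$ occupied by $Y$ with no track in $Y$ from the first to the second. For $s'<t'$ this holds because $Y$ does not mix, and for $s'=t'$ we take $x\ne y$.

At a time in $[s',t']$, call an agent of $Y$ *switched* if its node is reachable from $(s',x)$ by a track in $Y$. Before $s'$ no agent is switched, and after $t'$ all are. A switched agent stays switched, so each agent has a *switching time* in $(s,t]$.

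At every time, the switched agents occupy at most $w-1$ states, and so do the unswitched agents. Outside $[s',t']$ this holds because $Y$ is not full. Inside $[s',t']$, the two classes occupy disjoint sets of states, and both are nonempty, as witnessed by agents passing through $(s',x)$ and $(t',y)$. Thus $E(w-1,m)$ gives:

> (∗) If $m$ agents of $Y$ join two nodes, and are all switched at the earlier node or all unswitched at the later one, then they contain a strand of rank $\rho$ between these nodes.

Suppose first that $n^2m$ agents have the same switching time $e$. Some $m$ of them agree at times $e-1$ and $e$. Apply (∗) on $[s,e-1]$ and on $[e,t]$. Connect the two strands using one of these agents that is not hit in move $e$.

Now suppose that each switching time is shared by fewer than $n^2m$ agents. Choose $R$ so that every colouring of the pairs from $\{1,\dots,R\}$ with $2n^2$ colours has a homogeneous set of size $2K+3$. Put $m'=n^Rm$ and $C_1=2R^2n^R$. Split $Y$ into $R$ consecutive blocks of at least $2Rm'$ agents each.

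Let $a_0=s$. For $k=1,\dots,R$, let $a_k$ be the earliest time such that some unused block has $m'$ agents with switching times in $(a_{k-1},a_k]$. Let $G_k$ consist of $m'$ such agents from one block, and declare that block used. In one round, fewer than $m'+n^2m\le2m'$ agents of any unused block switch, so all $R$ rounds can be completed.

Shrink each $G_k$ to $m$ agents that agree at all the times $a_1,\dots,a_R$. The agents of $G_k$ are switched at $a_i$ if $k\le i$, and unswitched otherwise.

Colour each pair $i<k$ with the state of $G_k$ at $a_i$, the state of $G_i$ at $a_k$, and the truth value of $G_i<G_k$. Take a homogeneous set, discard the other indices, and renumber it as $0,\dots,2K+2$. The zones $G_0,\dots,G_{2K+2}$ are now in increasing or decreasing order. There are also states $u',v'$ such that $G_k$ is in state $u'$ at $a_i$ for $i<k$, and in state $v'$ at $a_i$ for $i>k$.

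We form a sweep with times $t_i=a_{2i+1}$, for $0\le i\le K$. By (∗), the zone $G_{2K+2}$ supplies a source through the nodes $(t_i,u')$, and $G_0$ supplies a target through the nodes $(t_i,v')$. For $1\le i\le K$, any agent of $G_{2i}$ goes from $(t_{i-1},u')$ to $(t_i,v')$, and so supplies the $i$th crossing. ∎

Call a zone $Z$ *calm* on $J$ if $\mu(Z,J)\le16K$.

**Lemma 5.** Let $C_2=C_1n^{20K+4}$. Suppose that $Z$ is calm on $J$ and $|Z|\ge C_2m$. Given at most $4K+2$ times in $J$, the zone $Z$ contains a strand of rank $\rho+2$ over $J$ with a junction at each given time. All its junctions, including its two ends, are nodes occupied by $Z$.

*Proof.* Mark the left end of $J$. Repeatedly mark the earliest time at which $Z$ completes a mixing interval that starts at or after the previous mark. This adds at most $16K$ marks. Then mark the given times and the right end of $J$.

There are at most $20K+4$ marks, so some $Y\subseteq Z$ of at least $C_1m$ agents occupies a single state at every mark. A mixing interval of $Y$ between consecutive marks would end strictly before the later mark, since $Y$ is not full there. By (M1), this contradicts the choice of the marks. Apply Lemma 4 between consecutive marks and concatenate. ∎

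From now on assume $|X|\ge7C_2Lm$. Split $X$ into $4L+3$ consecutive zones of at least $C_2m$ agents each, called *bands*. A calm band carries a strand. A band that mixes often lets a strand pass from one side of it to the other.

**Definition 9** (Hub). An interval $H$ is a *hub* if there are bands $Z<Z'<Z''$ such that $Z$ and $Z''$ are calm on $H$ and $\mu(Z',H)\ge2K$. For each hub we fix such bands, and call $Z'$ its *middle band*.

**Lemma 6.** If $J$ contains no hub, then at most $2L$ bands $Z$ satisfy $\mu(Z,J)\ge2K$.

*Proof.* Let $Z$ be such a band, and put $\mu=\mu(Z,J)$. There are $\lfloor\mu/(2K)\rfloor\ge\mu/(4K)$ intervals $H\subseteq J$, with disjoint interiors, such that $\mu(Z,H)\ge2K$. None is a hub. So for each of them, one side of $Z$ has no calm band.

The same side serves for at least $\mu/(8K)$ of these intervals. Assign this side to $Z$. Every band $Z'$ on that side satisfies

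$$\mu(Z',J)\ge16K\cdot\frac{\mu}{8K}=2\mu(Z,J).$$

List the bands assigned the left side, from right to left. Their values of $\mu$ at least double at each step and lie between $2$ and $\ell$. Hence there are at most $L$ of them. The right side is symmetric. ∎

**Lemma 7.** $E(w-1,m)$ implies $E(w,7C_2Lm)$.

*Proof.* Divide $[a,b]$ from left to right into intervals $J_1,\dots,J_{k+1}$. For $i\le k$, the interval $J_i$ is as short as possible subject to containing a hub $H_i$. The last interval contains no hub and may be a single time. By (M2), fix $2K+1$ times in each $H_i$ such that its middle band mixes between consecutive ones.

For $i\le k$, removing the last move of $J_i$ leaves no hub and lowers each $\mu(Z,J_i)$ by at most 1. By Lemma 6, for every $i\le k+1$, all but $2L$ bands satisfy $\mu(Z,J_i)\le2K$.

There are $4L+3$ bands. So for each $0\le i\le k$ we can choose a band $Y_i$ that satisfies this bound on both $J_i$ and $J_{i+1}$, and is the middle band of neither $H_i$ nor $H_{i+1}$. Here and below, references to $J_0$, $H_0$ and $H_{k+1}$ are omitted.

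By (M3), $Y_i$ is calm on $J_i\cup J_{i+1}$. Lemma 5 gives a strand $T_i$ of rank $\rho+2$ in $Y_i$ over this interval, with junctions at the fixed times of $H_i$ and $H_{i+1}$. Since $X$ joins $(a,u)$ to $(b,v)$, the strand $T_0$ starts at $(a,u)$ and $T_k$ ends at $(b,v)$.

It remains to pass from $T_{i-1}$ to $T_i$ inside $H_i$. Let $t_0,\dots,t_{2K}$ be the fixed times of this hub. Consider two strands supplied by Lemma 5, with junctions at these times, in bands on opposite sides of the middle band. The middle band is full at these times, so it occupies the junctions. Since it mixes between consecutive times, it supplies all crossings from one strand to the other. The two strands are therefore the source and target of a sweep of rank $\rho+3$, over either $[t_0,t_K]$ or $[t_K,t_{2K}]$.

If $Y_{i-1}$ and $Y_i$ are on opposite sides of the middle band, one such sweep suffices. Otherwise, the hub has a calm band on the other side, and Lemma 5 gives a strand in it over $H_i$ with junctions at the fixed times. Sweep from $T_{i-1}$ to this strand over $[t_0,t_K]$, and from it to $T_i$ over $[t_K,t_{2K}]$.

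These sweeps and the intervening parts of the $T_i$ form a strand from $(a,u)$ to $(b,v)$ of rank $\rho+4=4(w-1)$. ∎

**Theorem 2** (Gap theorem). For every $n\ge2$ there are integers $C,W\ge2$, computable from $n$, such that the following holds for every puzzle $P$ with $n$ states. If

$$f_P(M)\le\ell\quad\text{for some }\ell\ge2\text{ and some }M\ge C(\log\ell)^{n-1},$$

then $f_P(N)\le(CN)^W$ for every $N\ge1$.

*Proof.* Put $W=4^{4(n-1)}$, and take $B$ and $K=K_W$ from Lemma 3. Let $C=\max\{4B,\,2(14C_2)^{n-1}\}$. Fix a solution for $M$ agents with at most $\ell$ moves.

Starting from $E(1,2)$, Lemma 7 gives $E(n,2(7C_2L)^{n-1})$. Since $L\le2\log\ell$, this applies to the zone of all agents. It yields a strand of rank $4(n-1)$ and size $K$ from the start state to the goal state. This strand alone is a bundle of weight $W$, so Lemma 3 gives $f_P(N)\le(4BN)^W$. ∎

By Example 1, the exponent $n-1$ cannot be replaced with a number below $n-3$ when $n\ge4$.

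## 5 Sample complexity

### 5.1 The classification

**Theorem 3.** For every RTA, exactly one of the following holds:

1. $V^c$ and $V^d$ are bounded;
2. $V^c(\ell)$ and $V^d(\ell)$ are both $\Theta(\log\log\ell)$;
3. $V^c(\ell)$ and $V^d(\ell)$ are both $\Theta(\log\ell)$.

It is decidable whether case 3 holds.

*Proof.* The RTA has finitely many puzzles, all with the same number $n$ of states. Take $C$ and $W$ from Theorem 2, and call a puzzle *fast* if $f_P(N)\le(CN)^W$ for all $N\ge1$.

If some puzzle is fast, then $\kappa(\ell)\ge\lfloor\ell^{1/W}/C\rfloor$. Theorem 1 and (1) give case 3. If $\kappa$ is bounded, Theorem 1 gives case 1.

In the remaining situation, $\kappa$ is unbounded and no puzzle is fast. Some puzzle is then solvable for every $N$, in fewer than $n^N$ moves. Together with Theorem 2, this gives

$$\lfloor\log\ell/\log n\rfloor\le\kappa(\ell)<C(\log\ell)^{n-1}\qquad(\ell\ge2).$$

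Theorem 1 now gives case 2.

To decide case 3, compute an integer $N_0\ge1$ with $N_0\ge C(W\log(CN_0))^{n-1}$. By Theorem 2, a puzzle is fast exactly when $f_P(N_0)\le(CN_0)^W$. For each puzzle of the RTA, this can be checked by searching a finite graph. ∎

By Subsection 2.1, for fixed small $\varepsilon$ and $\delta$, the optimal number of examples has the same three possible growth rates.

Theorem 3 also applies when the order of the unknown constants is not given, for example when each endpoint is a separate unknown. The class of languages is then a finite union of classes from Definition 3, one for each order type of the unknowns together with $0$. The standard bound $\mathrm{VC}(\mathcal C\cup\mathcal C')\le\mathrm{VC}(\mathcal C)+\mathrm{VC}(\mathcal C')+1$ shows that the union has the largest of their growth rates.

### 5.2 Illustrative examples

Each RTA below is deterministic and has one positive constant, written $\theta$. We take $\ell\ge1$ and write $V$ for either $V^c$ or $V^d$.

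**Example 2** (Deadline). Take one accepting state with a loop guarded by $[0,\theta]$. The languages form a strictly increasing chain, so $V(\ell)=1$.

**Example 3** (Timeout). Over the actions $\{a,b\}$, accept a word if some delay exceeds $\theta$ and the first such delay is followed by $a$. For $\theta\le\ell$, the word $(\sigma_1,2)(\sigma_2,3)\cdots(\sigma_\ell,\ell+1)$ is accepted exactly when $\sigma_\theta=a$. Choosing the actions by binary digits, as in Theorem 1, gives $V(\ell)\ge\lfloor\log\ell\rfloor$. This is case 3.

**Example 4** (Tower of Hanoi). Take states $\{0,1,2\}$, actions $\{\sigma_0,\sigma_1,\sigma_2\}$, initial state $0$ and accepting state $1$. For all $x,y,z$ with $\{x,y,z\}=\{0,1,2\}$, include the following transitions.

| Transition | Guard |
|---|---|
| $(x,\sigma_z,x)$ | $[0,\theta)$ |
| $(x,\sigma_z,y)$ | $[\theta,\theta]$ |
| $(z,\sigma_z,z)$ | $[0,\theta)\cup(\theta,\infty)$ |

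Read $(\sigma_z,\tau)$ as an instruction to move the disk of size $\tau$ between the two pegs other than $z$. The automaton with constant $\theta$ records the peg of disk $\theta$. It ignores moves of smaller disks. When a larger disk moves, it checks that disk $\theta$ is on the third peg.

Suppose that a word is accepted for every $\theta$ in a set $U$ of $N$ positive integers. Its letters with delays in $U$ legally move these $N$ disks from peg 0 to peg 1, so the word has length at least $2^N-1$. Conversely, the usual solution for the disks in $U$ has length $2^N-1$. It is accepted exactly for $\theta\in U$, since for any other $\theta$ no transition can change the state.

Thus, for words of length at most $\ell$, the possible sets of accepting values of $\theta$ are exactly the sets of size at most $\log(\ell+1)$. Shattering $d$ words requires each of them to be accepted for at least $2^{d-1}$ values. The binary-digit subsets of $\{1,\dots,2^d\}$ show that this many suffice. Hence

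$$V(\ell)=1+\lfloor\log\log(\ell+1)\rfloor.$$

## 6 Conclusion

We have determined how the number of examples needed to learn the timing constants of an RTA can depend on the length of the examples. The dependence is bounded, doubly logarithmic or logarithmic, and all three cases occur. Rates such as $\sqrt{\log\ell}$ are excluded by the gap theorem for ordered puzzles.

Two algorithmic questions remain open. The decision procedure for case 3 uses very large constants, and we have not determined the complexity of that problem. Case 1 is semi-decidable, since it holds exactly when every puzzle of the RTA is unsolvable for some number of agents, but we have not shown that it is decidable.
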